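# A Dichotomy for Ambiguous Quantification over Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Underspecified representations are meant to let us reason with an ambiguous sentence without going through its readings one by one. We determine for which quantifiers this is possible, for sentences in which $n$ generalized quantifiers over fixed finite domains take scope freely over one verb. If the quantifiers are all of the types *every*, *some* and *not*, or are all parity quantifiers, two readings always suffice. For every other set of quantifiers there are valid arguments, with one ambiguous premise or conclusion, in which each reading has a resolution proof of length $2^{O(n)}$, while the ambiguous argument needs $(n!)^{1-o(1)}$ steps in ground resolution or cut-free tableaux. This bound is unconditional. It holds for every sound representation of the sentence whose auxiliary symbols do not occur in the rest of the argument. The same boundary governs the number of weakest or strongest readings and, under the Strong Exponential Time Hypothesis, the time needed to evaluate a sentence.

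## 1 Introduction

A sentence with several quantifiers usually has several readings. Each sentence in (1) contains three scope bearing expressions, and has six readings if these may be ordered freely.

(1) a. Every critic didn't praise a novel.
  b. Most critics recommended most novels to most editors.
  c. No critic recommended no novel to no editor.

With $n$ such expressions there are $n!$ readings. Underspecified representations [Rey93,Bos95] describe them all in little space, and one would like to draw inferences from the description directly. Monz and de Rijke [MR98] call an argument valid if it is valid on all readings, and give a tableaux calculus that disambiguates only as far as a proof requires. For (1.a) this pays off. As long as there are critics and novels, every reading entails the one with the order *a*, *not*, *every*, so this is the only reading of the premise that matters. Monz and de Rijke ask when such weakest or strongest readings exist, and how early and late disambiguation should be balanced.

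Behind both questions lies a more basic one. Can direct deduction be essentially shorter than total disambiguation in the worst case, given the best representation and the best strategy? We answer this for ground resolution and tableaux, for freely scoping quantifiers over fixed finite domains. A set of quantifiers is either *tame*, and ambiguity costs a factor of at most two, or it is *wild*, and ambiguity can cost a factor of $(n!)^{1-o(1)}$. The quantifiers of (1.a) are tame. Each of *most*, *no*, *at least two* and *exactly one* is wild on its own, on domains with at least three elements.

Earlier work offers algorithms that remove redundant readings or approximate the weakest ones [Ves91,KT06,KT10], and criteria for entailment between the two orders of two quantifiers [BW04]. The closest classification is due to Westerståhl [Wes96], who determines the quantifiers that commute with themselves. For a single quantifier our boundary coincides with his. The negative results that we know of concern representation: deciding whether a description has any reading can be NP-complete (see [MGA18]), and no compact formalism can describe all sets of readings [Ebe05]. Neither obstacle is present here, since our sentences allow all orders. On the semantic side, a fixed iteration of tractable quantifiers is tractable [Szy10], and de Haan and Szymanik [HS16] give a conditional dichotomy for Ramsey quantifiers. We are not aware of an earlier lower bound for deduction with scope ambiguity that is independent of the representation.

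We rely on three known techniques. The first is to store about $n\log n$ bits in a permutation [KG13,LMS18]. The others are monotone interpolation [Kra97,Pud97] and Razborov's approximation method [Raz85,AB87]. Monotone circuits have been used in [BKNW09] to obtain bounds for all clausal encodings of a constraint. Our main task is to show that every wild set of quantifiers can carry the required coding, although nothing constrains the order of the quantifiers.

Section 2 fixes the setting and states the dichotomy, and Section 3 deals with tame quantifiers. The coding takes up Section 4. In Section 5 we derive the lower bounds, Section 6 discusses examples, and Section 7 concludes.

## 2 Ambiguous Sentences and Their Representations

Once the denotation of its noun is fixed, a noun phrase denotes a Boolean function. Truth values are added modulo 2, and $\log$ is the binary logarithm.

**Definition 1 (Sentences and Readings).** A *quantifier* is a function $Q:\{0,1\}^D\to\{0,1\}$, where $D$ is finite and nonempty. We identify its arguments with subsets of $D$. A *sentence* over a set $\mathcal Q$ of quantifiers has the form
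$$S=[Q_1x_1,\dots,Q_nx_n]\,R(x_1,\dots,x_n),$$
where $Q_i\in\mathcal Q$ has domain $D_i$ and repetitions are allowed. Every linear order $\pi$ of the variables gives a *reading* $S_\pi$. We write $u\prec v$, and say that $u$ *precedes* $v$, if $u$ has scope over $v$.

A *table* is a function $R:D_1\times\dots\times D_n\to\{0,1\}$. The nodes of the *evaluation tree* of $S_\pi$ are the assignments to initial segments of $\pi$. The value of a leaf is its entry in $R$. An inner node *evaluates* the next variable $x_i$: its value is $Q_i$ applied to the values of its children. The value of the root is $S_\pi(R)$.

In the terms of [MR98], $S$ has $n$ fragments between its top hole and its verb, and no further constraints. Negation is the quantifier *no* on a one-element domain.

A reading *entails* another if it does so for all tables. It is *weakest* if it entails only readings equivalent to it, and *strongest* readings are defined dually. The *evaluation problem* is to decide, given $S$ and $R$, whether all readings are true, all are false, or neither. Quantifiers and tables are written out in full.

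**Definition 2 (Tame and Wild).** For a possibly empty $E\subseteq D$, let $\forall_E(a)=\bigwedge_{d\in E}a_d$ and $\exists_E(a)=\bigvee_{d\in E}a_d$. A quantifier is *classical* if it is of the form $\forall_E$, $\exists_E$ or $\neg a_d$. It is a *parity quantifier* if it is of the form $c+\sum_{d\in E}a_d$. A set $\mathcal Q$ is *tame* if all its members are classical or all are parity quantifiers. Otherwise it is *wild*.

Next we turn to deduction. We regard the entries $R(\bar d)$ as propositional *table letters*. The unambiguous part of an argument is a *context*: a finite set $\Delta$ of clauses over table letters and further *context letters*. To refute an argument in the sense of [MR98], a model has to make some reading of an ambiguous premise true, and some reading of an ambiguous conclusion false. We write $T:S$ for a premise and $F:S$ for a conclusion.

**Definition 3 (Representation).** A *representation* of $T:S$ is a set $\Sigma$ of clauses, over table letters and auxiliary letters distinct from the context letters, such that every table making some reading true extends to a model of $\Sigma$. For $F:S$, replace 'true' by 'false'.

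Only soundness is required. A representation may be arbitrarily large, and its letters may stand for scope constraints, partial disambiguations, shared subformulas or precomputed lemmas.

For a single reading we use the usual clause form $\Sigma_\pi$. It has a letter for each inner node of the evaluation tree, *defining clauses* that relate this letter to those of the children, and a unit clause that makes the root true (for $T$) or false (for $F$). A *refutation* is a propositional resolution refutation in which clauses may be reused. Its *length* is its number of resolution steps.

Lower bounds in this setting apply to first-order tableaux as well.

**Lemma 4.** *Let $\Phi$ be a set of first-order sentences without context letters, such that every table making some reading of $S$ true is the interpretation of the table letters in some model of $\Phi$. Suppose that $\Phi\cup\Delta$ has a closed cut-free free-variable tableau with $t$ nodes, in which clauses of $\Delta$ are expanded in one step. Then $\Sigma\cup\Delta$ has a refutation of length $O(t)$ for some representation $\Sigma$ of $T:S$. The same holds with 'false' and $F:S$.*

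*Proof.* Apply the closing substitution and ground the remaining variables. Treat every formula descending from $\Phi$ as a letter. Let $\Sigma$ contain the members of $\Phi$ as unit clauses and, for each rule applied to such a formula, the clauses saying that the premise implies the conclusions (or one of them, for a branching rule). A model of $\Phi$ with suitable Skolem functions satisfies $\Sigma$, so $\Sigma$ is a representation.

We now have a closed clausal tableau for $\Sigma\cup\Delta$. Working upwards, derive at each inner node a clause all of whose literals are contradicted on the branch leading to it. This takes at most one resolution step per child. ∎

Axioms for equality and for the domains may be included in $\Phi$. The argument also covers special rules for partial disambiguation, whenever their instances form a representation.

Recall the Exponential Time Hypothesis (ETH), which implies that 3-SAT with $N$ variables cannot be solved in time $2^{o(N)}$. Its strong form (SETH) says that there is no $\varepsilon>0$ such that $k$-SAT can be solved in time $O(2^{(1-\varepsilon)N})$ for all $k$ [IP01].

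**Theorem 5 (Dichotomy).** *Let $\mathcal Q$ be a set of quantifiers over finite domains. If $\mathcal Q$ is tame, the following hold.*

1. *Every sentence over $\mathcal Q$ has at most two weakest and at most two strongest readings, up to equivalence.*
2. *Every signed sentence over $\mathcal Q$ has a representation $\Sigma$ such that, for all $\Delta$, if each $\Sigma_\pi\cup\Delta$ has a refutation of length at most $t$, then $\Sigma\cup\Delta$ has one of length at most $2t$.*
3. *The evaluation problem can be solved in polynomial time.*

*If $\mathcal Q$ is wild, then for at least one of the two signs and for infinitely many $n$, there are a sentence $S$ over $\mathcal Q$ with $n$ quantifiers and a context $\Delta$ of size $2^{O(n)}$ for which 4 and 5 hold. Moreover, 6 holds.*

4. *$S$ has $(n!)^{1-o(1)}$ inequivalent weakest readings (for the sign $T$) or strongest readings (for the sign $F$).*
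5. *Each $\Sigma_\pi\cup\Delta$ has a refutation of length $2^{O(n)}$. For every representation $\Sigma$ of the signed sentence, every refutation of $\Sigma\cup\Delta$ has length at least $(n!)^{1-o(1)}$.*
6. *Under SETH, there is no $\varepsilon>0$ for which the evaluation problem can be solved in time $(n!)^{1-\varepsilon}$ times a polynomial in the input size. Under ETH, it cannot be solved in time $(n!)^{o(1)}$ times such a polynomial.*

Total disambiguation takes $n!\cdot 2^{O(n)}=(n!)^{1+o(1)}$ steps on the arguments in part 5, so the exponent is optimal.

## 3 Reasoning with Tame Quantifiers

We first prove parts 1–3 of Theorem 5.

Suppose that all $Q_i$ are classical and none is constant. If there are no negations, the order $\forall^*\exists^*$ is entailed by all readings, and the order $\exists^*\forall^*$ entails them all. If there are $r\ge1$ negations, push them inwards. Every reading becomes a prefix of universal and existential quantifiers, over the same nonempty sets, applied to $\neg^rR$. The purely existential prefix is entailed by all others. It is obtained by placing the existential quantifiers first, then one negation, then the universal quantifiers, and then the remaining negations. The purely universal prefix is obtained dually. In both cases, evaluating the two extreme readings solves the evaluation problem.

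Suppose next that some $Q_i$ is constant, or that all $Q_i$ are parity quantifiers. Then
$$S_\pi(R)=\lambda(R)+c_\pi,$$
where $c_\pi$ is the value on the zero table. Here $\lambda=0$ in the first case, and $\lambda(R)$ is the sum of the entries in $E_1\times\dots\times E_n$ in the second. So there are at most two readings up to equivalence.

On the two constant arguments, each quantifier acts as the identity, as negation, or as a constant. Hence $c_\pi$ takes both values exactly if one quantifier acts as a constant and another acts as negation or as the other constant. In that case the answer to the evaluation problem is 'neither'. Otherwise any one reading decides it. This proves parts 1 and 3.

For part 2, consider $T:S$; the other sign is dual. By part 1, every reading entails one of two readings $S_\pi,S_{\pi'}$. Let $\Sigma$ consist of the defining clauses of their two trees and the disjunction of the two roots. The refutation for $\pi$ now derives the root of $\pi'$ or the empty clause, and the refutation for $\pi'$ finishes the proof. ∎

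## 4 Coding with Wild Quantifiers

### 4.1 Order Problems

Let $g,m\ge2$ be even and let $1\le k\le g$. Take disjoint groups $G_1,\dots,G_g$ of $m$ variables each, called *movers*. An *arrangement* $\alpha=(\alpha_1,\dots,\alpha_g)$ gives a linear order of each group. A *ban* is a tuple
$$b=((i_1,v_1),\dots,(i_k,v_k)),$$
where $i_1<\dots<i_k$ and $v_\ell$ is an order of $G_{i_\ell}$. The arrangement $\alpha$ *violates* $b$ if $\alpha_{i_\ell}=v_\ell$ for all $\ell$.

We will associate a table $R_B$ with every set $B$ of bans. Let $e_b$ be a context letter meaning $b\notin B$. Each entry of $R_B$ will equal $0$, $1$, $e_b$ or $\neg e_b$, for a ban $b$ that depends only on the entry. Let $\mathit{Def}$ be the clauses that state these equalities.

We also have to keep track of the cost of reasoning about one reading. A derivation is *local* if it consists of $2^{O(n)}$ statements, each involving $O(1)$ letters, and each following from $O(1)$ earlier statements, clauses of $\mathit{Def}$ and defining clauses of the evaluation tree. The constants depend only on the quantifiers. Resolution derives a subclause of every non-tautological clause implied by its premises, so it simulates a local derivation in $2^{O(n)}$ steps. Two kinds of local derivations will be used.

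**(L1)** Suppose that the entries which are constant or fixed by $b\in B$ force the root to be 0, whatever the other entries are. Then 'if $b\in B$, the root is 0' has a local derivation. Indeed, different children of a node have disjoint subtrees. The children whose values are not forced can therefore take all combinations of values, and so the value of a forced node follows from those of its forced children.

**(L2)** If two nodes on the same level have subtrees with identical entries, as functions of $B$, then the equality of their values has a local derivation, by induction from the leaves.

**Definition 6 (Coding).** A set of quantifiers *codes* if, for all $g,m,k$ as above, there are a sentence $S$ over a fixed finite subset of it, with
$$gm\le n\le gm+O(k(m\log m+\log g))$$
variables, tables $R_B$, and a map $\pi\mapsto\alpha(\pi)$ from orders to arrangements, such that:

- **(C1)** The entries of $R_B$ have the form just described, and $S$ and $R_B$ can be computed in time $2^{O(n)}$.
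- **(C2)** If some arrangement violates no ban in $B$, then some reading is true in $R_B$.
- **(C3)** If $\alpha(\pi)$ violates $b$, then $b\in B$ implies $S_\pi(R_B)=0$, and this implication has a local derivation.

A quantifier $Q'$ on $D'$ is a *minor* of $Q$ if $Q'(A)=Q(\rho^{-1}(A))$ for a partial map $\rho$ from $D$ onto $D'$. The minor is *total* if $\rho$ is.

**Lemma 7.** *Suppose that a set of minors of members of $\mathcal Q$ codes. If the minors are all total, or if $Q(\emptyset)=0$ for all members $Q$ involved, then $\mathcal Q$ codes.*

*Proof.* Pull the tables back along the maps $\rho$, entering 0 where one of the maps is undefined. By induction from the leaves, a node of the new tree has value 0 if its image is undefined, and has the value of its image otherwise. These zeros, and the equalities between nodes with the same image, have local derivations. They imply the defining clauses of the old tree for one chosen preimage of each node, so local derivations carry over. ∎

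Four of our five constructions use the following device. Add *markers* $y_{\ell,a}$ for $1\le\ell\le k$ and $1\le a\le m$, and write $v(a)$ for the $a$-th element of an order $v$. There are two kinds of *patterns*.

- A *star* $(y,X)$ consists of a marker $y=y_{\ell,a}$ and a subset $X$ of a group with $|X|=m-a+1$. It *occurs* in $\pi$ if $y\prec x$ for all $x\in X$.
- The *matching* of a ban consists of the $km$ disjoint pairs $(v_\ell(a),y_{\ell,a})$. It *occurs* if $x\prec y$ for all its pairs $(x,y)$.

The stars, and the matchings of the bans in $B$, are *active*. Unless stated otherwise, $\alpha(\pi)$ is the restriction of $\pi$ to the groups. The *canonical order* for $\alpha$ lists, for $a=1,\dots,m$, the $a$-th movers of all groups followed by $y_{1,a},\dots,y_{k,a}$.

**(P1)** If $\alpha(\pi)$ violates $b$, then a star or the matching of $b$ occurs in $\pi$. For if no star occurs, at most $m-a$ members of a group follow $y_{\ell,a}$, so its $a$-th member precedes $y_{\ell,a}$.

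**(P2)** If $\alpha$ violates no ban in $B$, no active pattern occurs in its canonical order. This is clear for stars. If the matching of a ban occurs, then $v_\ell(a)$ has rank at most $a$ in $\alpha_{i_\ell}$ for every $a$, and so $v_\ell=\alpha_{i_\ell}$.

There are at most $gk2^m+(g\cdot m!)^k$ patterns. We address them by $h$ *selectors* $s_1,\dots,s_h$ with domain $\{0,1\}$. Fixing the selectors gives a *slice* of the table. We can choose $h=O(k(m\log m+\log g))$ so that every pattern, and every further item named below, has an address of its own. The bound on $n$ and (C1) will then be evident in each construction.

Finally, if all quantifiers map $\emptyset$ to 0, then $Qx(\varphi\wedge c)=(Qx\,\varphi)\wedge c$ for $c$ independent of $x$. Hence the value of a product of tables in disjoint variables is the product of their values.

### 4.2 Five Constructions

We write $\wedge,\vee,\oplus$ for conjunction, disjunction and sum, regarded as quantifiers on $\{0,1\}$. Square brackets denote the truth value of a condition.

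**Lemma 8.** *If $Q$ is monotone increasing and not classical, then $\{Q\}$ codes.*

*Proof.* As $Q$ is not constant, $Q(\emptyset)=0$ and $Q(D)=1$. As it is not of the form $\exists_E$, it has a minimal true set $A$ with $|A|\ge2$. As it is not of the form $\forall_E$, it has another minimal true set $A'$. Fix $d\in A$. The two sets $\{d\}$ and $A\setminus\{d\}$ give the minor $\wedge$, so by Lemma 7 we may use $\wedge$ for the selectors. Movers and markers get $Q$.

Let $\theta(u,v)$ hold if $u=d$ and $v\in A'$, or if $u\in A\setminus\{d\}$ and $v\in A$. By minimality,
$$Qu\,Qv\,\theta=Q(A)=1,\qquad Qv\,Qu\,\theta=Q(A\cap A')=0 .$$
The slice of a star $(y,X)$ is $\bigvee_{x\in X}\theta(x,y)$. The slice of an active matching is $\bigvee_{(x,y)}\theta(y,x)$. All other slices are constantly 1. Variables on which a slice does not depend have no effect on its value.

If an active pattern does not occur, one disjunct alone has value 1, and by monotonicity so does the slice. If it occurs, we use $Qx(\varphi\vee c)=(Qx\,\varphi)\vee c$. For a matching, the value is the disjunction of the values of the disjuncts, which is 0. For a star, it is
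$$Qy\bigvee_{x\in X}Qx\,\theta(x,y)=Qy\,Qx\,\theta(x,y)=0 .$$

By monotonicity, the value of the table is at most that of any slice, wherever the selectors stand. So (P1) and (L1) give (C3). If the selectors come first, the value is the conjunction of the values of the slices, and (P2) gives (C2). ∎

Without monotonicity the table itself has to keep the selectors in place.

**Lemma 9.** *The set $\{\oplus,\wedge\}$ codes.*

*Proof.* Markers and selectors get $\wedge$. The movers and one new variable $w$ get $\oplus$.

For a $\oplus$-variable $x$ and a marker $y$, the table $[x\le y]$ has value 1 exactly if $x\prec y$. The table $\prod_{x\in X}[x=y]$ has value 1 if $y$ precedes all of $X$. Otherwise, at each node evaluating $y$, one of the two subtrees is zero, and the value is 0. Taking products, and multiplying by $[x=0]$ for the unused movers, we get for each pattern $j$ a table $\varphi_j$ on movers and markers whose value is 1 exactly if $j$ occurs.

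The slices are as follows.

- At address $0$: the condition that all $\oplus$-variables are 0.
- At each unit vector: the condition that all $\oplus$-variables are 1.
- For each marker $y$: the condition that $w\le y$ and all movers are 0.
- At each remaining address $j$: for $w=0$, the condition that all movers are 0. For $w=1$, the table $\varphi_j$ if $j$ is an active pattern, and 0 otherwise.

Note that a node has value 0 if, for some fixed values of the selectors below it, all its descendants on some level that are compatible with these values have value 0.

Suppose that a $\oplus$-variable $x$ precedes a selector $s_i$. Consider a node that evaluates $s_i$ and sets all earlier selectors to 0. If it has $x=1$, its child $s_i=0$ has value 0 because of slice $0$. If it has $x=0$, its child $s_i=1$ has value 0 because of the slice at the $i$-th unit vector. So all these nodes have value 0, and so does the root.

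Otherwise the selectors lie in an initial block of $\wedge$-variables, and the value is the conjunction of the values of the slices. If a marker precedes $w$, the slice of that marker has value 0. If not, $w$ lies in the initial $\oplus$-block of every slice, so the slice of an active pattern $j$ has value 1 plus the value of $\varphi_j$. This is 0 exactly if $j$ occurs. Thus (P1) and (L1) give (C3).

For (C2), take the selectors, then $w$, then the canonical order. By (P2), all slices have value 1. ∎

The next lemma is needed in a second form as well. In *twisted* evaluation, a $\vee$-variable acts as $\wedge$ whenever an odd number of $\oplus$-variables precede it. Definition 6 and the proof of Lemma 7 apply to twisted evaluation without change.

**Lemma 10.** *The set $\{\oplus,\vee\}$ codes, under both ordinary and twisted evaluation.*

*Proof.* Let $h\ge2$ be even. Markers and selectors get $\vee$. The $\oplus$-variables are the movers, a *partner* $y'$ for each marker $y$, and *switches* $z_0,\dots,z_{h+1}$. We add the active stars $(y,\{y'\})$. Let $W$ be the set of all variables except the switches, and let $X^*$ be the set of movers and partners.

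For a star $(y,X)$, let $\varphi_j$ say that all variables in $X\cup\{y\}$ are equal. Under ordinary evaluation its value is 1 exactly if $y$ is the first of them. For a matching, let $\varphi_j$ be the product over its pairs $(x,y)$ of
$$(\neg y\wedge x)\vee(y\wedge y').$$
If $x$ and $y'$ both precede $y$, this factor has the value of $x\vee y'$ under two sums, which is 1. If exactly one of them precedes $y$, evaluating $y$ leaves the constant 1, and the value is 0. If $y$ comes first, the value is $0\vee0=0$. In each $\varphi_j$ we require all unused movers, markers and partners to be 0, which does not change its value.

Define points $p_0,\dots,p_{h+1}\in\{0,1\}^W$ as follows. The point $p_0$ is all 0, and $p_{h+1}$ is all 1. For $1\le i\le h$, the point $p_i$ is 1 exactly on $\{s_i\}\cup X^*$. These points lie in distinct slices, which we reserve for them. The entry at $p_i$ is $z_i$, and the rest of its slice is 0. The slice of an active pattern $j$ is $\varphi_j$, independently of the switches. All other slices are 0.

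Say that a node *agrees* with $p_i$ if the values it assigns to variables in $W$ are those of $p_i$. Below a node that disagrees with $p_i$, no entry depends on $z_i$. We distinguish four cases for $\pi$, each time assuming that the earlier ones do not apply.

*Case 1: some $w\in W$ precedes a switch.* Let $z_i$ be the last switch, and choose $j\in\{0,h+1\}$ with $p_j(w)\ne p_i(w)$. A node that evaluates $z_i$ and disagrees with $p_i$ has two equal children, so its value is 0. A node that evaluates $z_i$ and agrees with $p_i$ disagrees with $p_j$. In both cases its value does not depend on $z_j$. This independence is inherited upwards, so all nodes evaluating $z_j$ have value 0. Hence the root is 0.

*Case 2: some member of $X^*$ precedes a selector $s_i$.* Then the first variable on which $p_0$ and $p_i$ differ is a $\oplus$-variable. For a node $\nu$, let $\sigma(\nu)$ be the sum of the values of the at most four nodes obtained by varying those of $z_0,z_i$ that $\nu$ assigns. We show $\sigma(\nu)=0$ by induction from the leaves.

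If $\nu$ disagrees with $p_0$ or $p_i$, the four nodes form two pairs with identical subtrees. This covers all leaves. If $\nu$ evaluates $z_0$ or $z_i$, then $\sigma(\nu)$ equals $\sigma$ of either child. If it evaluates another $\oplus$-variable, $\sigma(\nu)$ is the sum of $\sigma$ over its children.

In the remaining case $\nu$ agrees with both points and evaluates a $\vee$-variable. The points coincide on this variable. So one child disagrees with both, and has the same value $c$ in all four variants. Since $t\mapsto t\vee c$ and $t\mapsto t\wedge c$ are affine, $\sigma(\nu)=0$ follows from the claim for the other child. At the root, $\sigma$ is the value itself, which is therefore 0.

*Case 3: some marker $y$ acts as $\wedge$.* The switches come first and are even in number, so $y$ follows a member of $X^*$. Hence it follows all selectors. A node that evaluates $y$ in the slice of $p_0$ has a zero subtree, and so has value 0. The other slices do not depend on $z_0$. As in Case 1, the root is 0.

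*Case 4: none of the above.* All markers and selectors act as $\vee$, and the selectors lie in a $\vee$-block directly after the switches. Let $c$ be the disjunction of the values of the active $\varphi_j$. The root has value
$$\sum_{\bar z}\,(z_0\vee\dots\vee z_{h+1}\vee c)=1+c .$$
Suppose that $\alpha(\pi)$ violates $b\in B$. If a star occurs, its table has value 1. If none occurs, all partners precede their markers and, by (P1), the table of the matching of $b$ has value 1. Either way, this one slice forces the root to be 0.

The statements in Cases 1–3 concern at most four nodes each, and follow from (L2) and from statements about their children. So these arguments are local. Case 4 is covered by (L1). This proves (C3).

For (C2), take the switches, the selectors, the partners, and then the canonical order. As $h$, $km$ and $g$ are even, we are in Case 4, and $c=0$ by (P2). ∎

**Lemma 11.** *The quantifier $a_0\wedge\neg a_1$ codes.*

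*Proof.* Identify a tuple with the set of variables that it sets to 1, so that $R$ is a family of sets. We will have $\emptyset\in R$. Consider the following game. Challenger and Responder alternately pick variables, with Challenger starting. Each variable must follow the previous one in $\pi$, and the set of picked variables must stay in $R$. A player who cannot move loses.

Unfolding the quantifier along the 0-children shows that a node has value 1 exactly if its set is in $R$ and no choice of a next variable to be set to 1 leads to a node of value 1. So $S_\pi(R)=1$ exactly if Responder wins.

We apply (P1) and (P2) to the *reverse* of $\pi$, and define $\alpha(\pi)$ by that reverse. A pattern then amounts to a list of pairs $(u,u')$, and it occurs if $u\prec u'$ for all of them. For a star these pairs are the $(x,y)$, and for a matching they are the $(y,x)$. In both cases the first components are distinct, and none of them is a second component.

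In place of the selectors we use a chain of control variables
$$c,\ r_0,\ s_{1,0},\ s_{1,1},\ r_1,\ \dots,\ r_{h-1},\ s_{h,0},\ s_{h,1}.$$
For an address $j\in\{0,1\}^h$, let $P_j$ be the sequence $c,r_0,s_{1,j_1},r_1,\dots,r_{h-1},s_{h,j_h}$. Regarding sequences as sets, let $R_B$ contain:

- the singletons of all control variables but the last, and all pairs of neighbours in the chain;
- all proper prefixes of each $P_j$, and $P_j$ itself if $j$ is an active pattern;
- $P_j\cup\{u\}$ and $P_j\cup\{u,u'\}$ for every pair $(u,u')$ of every pattern $j$.

Suppose that the chain is not increasing in $\pi$. Challenger picks the first member of the chain whose successor precedes it. Its neighbours all precede it, so Responder cannot move.

Suppose that the chain is increasing and an active pattern $j$ occurs. Challenger steers the game through $P_j$; all replies are forced, and he makes its last move. Responder can only pick some $u$, after which Challenger picks $u'$ and wins. Neither strategy depends on the entries of other bans, so (P1) and (L1) give (C3).

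For (C2), take the chain followed by the reversed canonical order. If Challenger opens with a variable other than $c$, Responder picks its successor and wins, because all larger sets in $R_B$ contain $c$. If he opens with $c$, Responder plays the $r_i$ until Challenger is stuck or completes an active $P_j$. By (P2), pattern $j$ has a pair with $u'\prec u$. Responder picks $u$ and wins. ∎

**Lemma 12.** *The quantifier $\neg(a_0\vee a_1)$ codes.*

*Proof.* With an even number of variables, a reading $\neg\exists\neg\exists\cdots R$ is equivalent to $\forall\exists\cdots\forall\exists\,R$. So it is a game in which Falsifier owns the variables in odd positions and Verifier owns the others.

The *ordinary* variables are the movers and markers $y_{\ell,a},y'_{\ell,a}$ for $1\le\ell\le k$ and $0\le a\le m$. The $y_{\ell,a}$ and the movers in odd-numbered groups are *black*. The other ordinary variables are *white*, so there are equally many of each colour. In addition there are $3h$ pairs $(s,s')$ of selectors, divided into $h$ triples of pairs. The majority values of the variables $s$ in the triples form an address.

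For a set $X$ of black and a set $Y$ of white variables, $X\lhd Y$ means that some member of $X$ precedes some member of $Y$. We omit the braces of singletons. Each instance of the following is a *requirement*.

- (a) $y_{\ell,a}\lhd y'_{\ell,a}$.
- (b) $X\lhd Y$, for odd $i$, $1\le a\le m$, $X\subseteq G_i$ of size $m-a+1$, and $Y\subseteq G_{i+1}$ of size $a$. Together these say that the $a$-th member of $G_i$ precedes the $a$-th member of $G_{i+1}$.
- (c) $X\lhd y'_{\ell,a}$, for odd $i$, $a\ge1$, and $X\subseteq G_i$ of size $m-a+1$. These say that at least $a$ members of $G_i$ precede $y'_{\ell,a}$.
- (d) $y_{\ell,a}\lhd Y$, for even $i$, $a<m$, and $Y\subseteq G_i$ of size $a+1$. These say that at most $a$ members of $G_i$ precede $y_{\ell,a}$.
- (e) For a ban in $B$, the disjunction over all $\ell$ and $1\le a\le m$ of $v_\ell(a)\lhd y'_{\ell,a-1}$ if $i_\ell$ is odd, and of $y_{\ell,a}\lhd v_\ell(a)$ if $i_\ell$ is even.

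The *test* of a requirement is obtained by replacing each $X\lhd Y$ by $\bigvee_{x\in X}[x=\sum_{y\in Y}y]$. Each test has its own address. The test at address 0 is that all white variables are 1. At unused addresses, including those of bans outside $B$, the test is always true. An entry of $R_B$ is 1 exactly if $s=s'$ in every selector pair, at most one white variable is 0, and the addressed test holds.

For (C3), let $\alpha(\pi)$ violate $b\in B$. If Falsifier owns the later member of a selector pair, he wins. He also wins if he owns two white variables. Assume that neither happens, and let $d$ be the number of selector pairs owned entirely by Verifier. The players own equally many variables, so Falsifier owns $d$ more than half of the ordinary ones, and hence at least $d$ white ones. Thus $d\le1$, and he can dictate the address. If he owns a white variable, he chooses address 0 and wins.

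So we may assume that he owns no white variable. Then $d=0$, and he owns exactly the black variables and the earlier member of each selector pair.

We claim that one of (a)–(d) fails, or (e) fails for $b$. If (a) and (b) hold, the variables in odd positions are matched bijectively with later variables in even positions. By induction along $\pi$, matched variables are then adjacent. If (c) and (d) hold too, exactly $a$ members of every group precede the adjacent pair $y_{\ell,a},y'_{\ell,a}$. Since $v_\ell(a)$ is the $a$-th member of its group, it lies between the pairs with indices $a-1$ and $a$. So (e) fails for $b$.

Falsifier addresses the failed requirement. In each of its disjuncts all of $Y$ precedes all of $X$, and different disjuncts have disjoint sets $X$. He sets every $x\in X$ to $1+\sum_{y\in Y}y$ and wins. His strategies reach only entries that are 0 regardless of the other bans, so (L1) applies.

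For (C2), list the selector pairs and then the marker pairs with index 0. Continue, for $a=1,\dots,m$, with the $a$-th movers of $G_1,\dots,G_g$ according to $\alpha$, followed by the marker pairs with index $a$. The black variables are in odd positions, and (a)–(d) hold. For a ban in $B$, some $v_\ell$ differs from $\alpha_{i_\ell}$. Then $v_\ell(a)$ has rank below $a$ for some $a$, and rank above $a$ for another. So (e) holds for either parity of $i_\ell$.

Verifier copies the selectors, after which she knows the address. At address 0 or an unused address she sets all white variables to 1. Otherwise she chooses a true disjunct $X\lhd Y$, with witnesses $x\prec y$. She sets all white variables other than $y$ to 1, and uses $y$ to make the sum over $Y$ equal to $x$. ∎

### 4.3 Covering All Wild Sets

The *dual* of $Q$ is $Q^d(a)=\neg Q(\neg a)$. Dualizing all quantifiers and complementing the table complements the value of every node. This exchanges the signs $T$ and $F$, and it exchanges weakest and strongest readings. Classical and parity quantifiers are both closed under duality.

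**Proposition 13.** *If $\mathcal Q$ is wild, then $\mathcal Q$ or its dual codes.*

*Proof.* Suppose first that some $Q\in\mathcal Q$ is neither classical nor a parity quantifier.

*(i) $Q(\emptyset)=0$.* If $Q$ is increasing, use Lemma 8. Otherwise there are $A\subset A'$ with $Q(A)=1$ and $Q(A')=0$. The sets $A$ and $A'\setminus A$ give the minor $a_0\wedge\neg a_1$ or the minor $\oplus$. Since $Q$ is not a parity quantifier, there are also disjoint $C,C'$ with $Q(C\cup C')\neq Q(C)+Q(C')$. Taken in a suitable order, they give the minor $a_0\wedge\neg a_1$, $\wedge$ or $\vee$. So Lemma 7 applies together with Lemma 9, 10 or 11.

*(ii) $Q(D)=1$.* Then $Q^d$ falls under (i).

*(iii) $Q(\emptyset)=1$ and $Q(D)=0$.* If $Q(A)=Q(D\setminus A)$ for some $A$, these two sets give the total minor $\neg(a_0\vee a_1)$ or its dual, and Lemmas 7 and 12 apply.

Otherwise $Q$ is self-dual, and so is $P=\neg Q$. Now $P$ is not a parity quantifier. It is not classical either, since self-dual classical quantifiers depend on a single argument. So $P$ codes by (i). Complementing the nodes at odd depth turns an evaluation tree for $P$ into one for $Q$. Hence $Q$ codes, with the tables complemented if $n$ is odd.

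It remains to consider a wild set each of whose members is classical or a parity quantifier. It contains $\forall_E$ or $\exists_E$ with $|E|\ge2$, and some $L=c+\sum_{d\in E'}a_d$ with $|E'|\ge2$. If $c=0$, Lemma 7 applies with Lemma 9 or 10. If $c=1$ and $|E'|$ is even, the dual set has $c=0$.

Finally, let $c=1$ and let $|E'|$ be odd. Then $L$ is self-dual, so after dualizing we may assume that we have $L$ and $\exists_E$. In a tree for these two quantifiers, complement every node that assigns an odd number of $L$-variables. This turns $L$ into $\sum_{d\in E'}a_d$. It turns $\exists_E$ into $\forall_E$ exactly where an odd number of $L$-variables precede it. Whether the table is complemented does not depend on the order. All resulting quantifiers map $\emptyset$ to 0, and restricting $E$ and $E'$ to two elements gives twisted evaluation. So Lemma 10 applies. ∎

## 5 Reasoning with Wild Quantifiers

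We now prove parts 4–6 of Theorem 5. By Proposition 13 and duality we may assume that $\mathcal Q$ codes, and use the sign $T$. Fix $k$, let the even number $m$ tend to infinity, and put
$$g=2\lceil\log m\rceil^2,\qquad q=m!.$$
Then $n=(1+o(1))gm$ and $\log n=(1+o(1))\log m$. So the number of arrangements is
$$q^g=(n!)^{1-o(1)}.\tag{2}$$

### 5.1 Weakest Readings and Evaluation

For part 4 take $k=2$. Let $B_\alpha$ be the set of all bans that $\alpha$ does not violate. Every other arrangement violates a ban in $B_\alpha$. By (C2) some reading is true in $R_{B_\alpha}$, and hence some weakest reading is. By (C3) all readings true in this table have $\alpha(\pi)=\alpha$. So different arrangements give inequivalent weakest readings, and (2) completes the proof.

For part 6, take a $k$-CNF formula with $N$ variables, where $N$ is large. Choose the least even $m$ with $g\lfloor\log q\rfloor\ge N$. Then $g\lfloor\log q\rfloor=(1+o(1))N$, and so $n!=2^{(1+o(1))N}$ and $n=o(N)$.

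Split the variables into $g$ blocks of size at most $\lfloor\log q\rfloor$, and map the orders of $G_i$ onto the truth assignments of block $i$. Let $B$ contain the bans whose $k$ partial assignments together falsify a clause. By (C2) and (C3), the formula is satisfiable exactly if some reading is true in $R_B$. By (C1), this instance is built in time $2^{o(N)}$.

The first running time in part 6 would therefore solve $k$-SAT in time $2^{(1-\varepsilon+o(1))N}$ for every $k$, contradicting SETH. The second would solve 3-SAT in time $2^{o(N)}$, contradicting ETH. ∎

### 5.2 The Length of Proofs

Let $k=2$ again. Call a pair $(i,v)$, with $v$ an order of $G_i$, a *vertex*. An arrangement is a set of $g$ vertices, one for each group. A ban is a pair $\{u,u'\}$ of vertices from different groups, and we think of $e_{\{u,u'\}}$ as an edge. An arrangement that violates no ban in $B$ is then a clique.

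Our context says that this graph can be coloured with $g-1$ colours. It is $\Delta=\mathit{Def}\cup\mathit{Col}$, where $\mathit{Col}$ consists of the clauses
$$c_{u,1}\vee\dots\vee c_{u,g-1}\qquad\text{and}\qquad\neg e_{\{u,u'\}}\vee\neg c_{u,\gamma}\vee\neg c_{u',\gamma}$$
for all vertices $u$, bans $\{u,u'\}$ and colours $\gamma$. Since $gq=2^{o(n)}$, its size is $2^{O(n)}$.

Each single reading $S_\pi$ is easy to refute. For each of the $\binom g2$ bans $b\subseteq\alpha(\pi)$, condition (C3) lets us derive $e_b$, or the empty clause, from $\Sigma_\pi\cup\mathit{Def}$ in $2^{O(n)}$ steps. Trying all colourings of the $g$ vertices of $\alpha(\pi)$ takes $g^{O(g)}$ further steps. This proves the upper bound in part 5.

For the lower bound we use two kinds of inputs for the letters $e_b$. An arrangement $\alpha$ gives the input in which $e_b=1$ exactly if $b\subseteq\alpha$. A map $\chi$ from the vertices to $g-1$ colours gives the input in which $e_{\{u,u'\}}=1$ exactly if $\chi(u)\ne\chi(u')$. A *separator* is a circuit of binary $\wedge$- and $\vee$-gates, with constants allowed, that accepts all arrangements and rejects all colourings.

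The next lemma is an instance of monotone interpolation [Kra97,Pud97]. We use the dual of McMillan's construction [McM03].

**Lemma 14.** *If $\Sigma$ represents $T:S$ and $\Sigma\cup\Delta$ has a refutation of length $t$, then there is a separator with at most $t$ gates.*

*Proof.* We attach a circuit $I_C$ to each clause $C$ of the refutation. For $C\in\Sigma\cup\mathit{Def}$, let $I_C=0$. For $C\in\mathit{Col}$, let $I_C=e_b$ if $C$ contains $\neg e_b$, and $I_C=1$ otherwise. For a resolvent, take the conjunction of the circuits of its parents if the pivot is a colour letter, and their disjunction otherwise. We claim:

- If an assignment satisfies $\Sigma\cup\mathit{Def}$ and falsifies all non-colour literals of $C$, then $I_C=1$.
- If an assignment satisfies $\mathit{Col}$ and falsifies all colour literals of $C$, then $I_C=0$.

Both claims are immediate for initial clauses, since $\Sigma\cup\mathit{Def}$ contains no colour letters. For a colour pivot, the hypothesis of the first claim passes to both parents and that of the second to at least one. For any other pivot it is the other way round. So the claims hold for the empty clause.

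The input of an arrangement $\alpha$ describes the set $B_\alpha$. By (C2) some reading is true in $R_{B_\alpha}$, so this input extends to a model of $\Sigma\cup\mathit{Def}$ and is accepted. The input of a colouring extends to a model of $\mathit{Col}$ and is rejected. ∎

We need Razborov's bound [Raz85,AB87] with an explicit dependence on $g$. For completeness we include the standard argument, following [BS90]. It uses the sunflower lemma [ER60]: among more than $r!(p-1)^r$ sets of size at most $r$, there are $p$ whose pairwise intersections are all equal to one *core*.

**Lemma 15.** *Let $p=\lceil g\exp(g)(1+\ln q)\rceil$ and $M=(gp)^g$. Every separator has at least $q^g/M^2$ gates.*

*Proof.* A family of vertex sets *accepts* an arrangement if one of its members is contained in that arrangement. It accepts a colouring if one of its members is *rainbow*, that is, has no repeated colour.

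We attach to each gate a family of at most $M$ sets of size less than $g$. The input $e_b$ gets $\{b\}$, and the constants 0 and 1 get $\emptyset$ and $\{\emptyset\}$. At a $\vee$-gate take the union of the two families. At a $\wedge$-gate take all unions of a member of one with a member of the other. This gives at most $M^2$ sets. Discard those of size at least $g$. Then replace sunflowers of $p$ sets by their cores for as long as possible. This takes at most $M^2$ replacements and leaves at most $M$ sets.

We count the arrangements lost and the colourings gained, compared with applying the gate to the two incoming families. Forming the unions causes neither kind of error. A discarded set lies in at most one arrangement, and replacements lose none. So a gate loses at most $M^2$ arrangements.

A colouring can be gained only in a replacement, and only if the core is rainbow while none of the $p$ sets is. Choose the colouring uniformly at random, and condition on a rainbow colouring of the core. The $p$ sets are then rainbow independently, each with probability at least
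$$(g-1)!/(g-1)^{g-1}\ge\exp(-g).$$
So a replacement gains at most a fraction
$$(1-\exp(-g))^p\le\exp(-g)\,q^{-g}$$
of the colourings.

Let the separator have $t$ gates. If its output family is empty, all $q^g$ arrangements were lost somewhere, so $tM^2\ge q^g$. Otherwise this family accepts at least a fraction $\exp(-g)$ of the colourings, all of which were gained somewhere. Again $tM^2\ge q^g$. ∎

For our parameters, $\log M=O(g(g+\log\log q))=o(g\log q)$. By Lemmas 14 and 15 and by (2), every refutation of $\Sigma\cup\Delta$ has length at least
$$q^{g(1-o(1))}=(n!)^{1-o(1)}.$$
This proves part 5 and completes the proof of Theorem 5. ∎

## 6 Examples

*Example 16.* Take three critics and three novels. Let critic 1 praise novels 1 and 3, let critic 2 praise novels 1 and 2, and let critic 3 praise nothing. Then *most critics praised most novels* is true with wide scope for the subject and false with wide scope for the object. This is the table $\theta$ of Lemma 8, from which the whole lower bound for *most* is built.

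On domains with at least three elements, *most* and *at least two* are increasing and not classical, and so are their duals. For them the bounds hold with both signs. On such domains *exactly one* falls under case (i) of Proposition 13. On domains with at least two elements, *no* has the quantifier of Lemma 12 as a total minor. For these two the bounds hold with the sign $T$. Since $\neg\exists x\,(\mathit{critic}(x)\wedge h)$ is a single h-formula, wild sentences already occur in the language of [MR98].

That language also allows constraints on the order of the quantifiers. The definitions of Section 2 extend to this case by admitting only the orders that obey the constraints. Then even *every* and *some* lead to factorial proofs.

**Corollary 17.** *For infinitely many $n$ the following holds. Let $S$ have the $2n$ quantifiers $\exists x_i,\forall x_i'$ over $\{0,1\}$, subject only to $x_i\prec x_i'$ for $1\le i\le n$. There is a context $\Delta$ of size $2^{O(n)}$ such that each $\Sigma_\pi\cup\Delta$ has a refutation of length $2^{O(n)}$, while for every representation $\Sigma$ of $T:S$, every refutation of $\Sigma\cup\Delta$ has length at least $(n!)^{1-o(1)}$.*

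*Proof.* The quantifier $Q=\exists x\forall x'$ on $\{0,1\}^2$ is increasing and not classical. Let $S'$ and $\Delta$ be the sentence and context obtained for it from Lemma 8 and Section 5.2.

The readings of $S'$ are the readings of $S$ in which each $x_i$ immediately precedes $x_i'$. Every reading of $S$ entails one of these, since moving an existential quantifier inwards weakens a formula. So $T:S$ and $T:S'$ have the same representations, which gives the lower bound.

For the upper bound, let $S_\pi$ entail $S'_{\pi'}$, and let $\alpha(\pi')$ violate $b$. The entries that are constant or fixed by $b\in B$ have $R_{\{b\}}$ as their largest completion. By monotonicity and (C3) they force $S'_{\pi'}$, and hence $S_\pi$, to be 0. Now apply (L1) and argue as in Section 5.2. ∎

## 7 Conclusion

We have classified the sets of quantifiers over finite domains by the worst-case cost of free scope ambiguity. For tame sets, two readings are enough. For all others, ground resolution and cut-free tableaux cannot improve on the exponent of total disambiguation, however the sentence is represented apart from its context. Within these systems, no schedule of early and late disambiguation avoids the bound.

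The hard cases have a verb with many arguments and a context of size $2^{O(n)}$, so the result does not conflict with the good behaviour of reduction algorithms on corpora [KT10]. It leaves two questions open. First, the unconditional bound does not cover calculi that reuse non-ground lemmas, or that introduce definitions involving both the sentence and the context. For these we only have the conditional bound on running time. Second, Corollary 17 shows that scope constraints move the boundary, and it would be interesting to classify pairs consisting of a set of quantifiers and a class of constraints.
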